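# Minimax Regret Treatment Choice without the Cost of Coarsening

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard finite sample minimax regret rule for outcomes in $[0,1]$ replaces every observation by a coin toss. This paper asks how much of the lost information can be recovered without raising regret in any state of the world, given independent samples of equal size $n$ from each treatment. (i) With two treatments, a closed-form rule weakly dominates the coarsened rule, achieves exact minimax regret, and is admissible, all for every $n$. Its regret exceeds the asymptotic efficiency bound for the true, unknown variances by at most $C/n$. The rule derives from an exactly similar, unbiased and admissible test of equality of two bounded means, available for all sample sizes and levels. (ii) With three or more treatments, dominating rules can adapt asymptotically to the largest variance, but none is efficient for all configurations of variances.

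**Keywords:** Minimax regret, treatment choice, admissibility, exact tests, Behrens–Fisher problem.

**JEL classification codes:** C12, C14, C44.

## 1 Introduction

This paper studies treatment choice from a finite sample when outcomes are bounded but otherwise unrestricted. Manski (2004) proposed to judge treatment rules by maximal regret and analyzed the empirical success rule, which compares sample means. Schlag (2006) and Stoye (2009) solved the minimax problem exactly. Their solution converts each outcome $y$ into a success with probability $y$ and then counts successes. This coarsening remains the standard route from binary to general outcomes (e.g., Guggenberger and Huang 2025).

A decision maker is thus left with two unsatisfactory options. The empirical success rule is asymptotically efficient (Hirano and Porter 2009), but it can incur twice the minimax regret in very small samples (Stoye 2009, section 3.3). The coarsened rule is exactly minimax, but it can waste most of the sample. If outcomes have means near $1/2$ and standard deviation $0.1$, it needs about 25 times as many subjects as the empirical success rule. Stoye (2009, section 3.2) observes that it might be inadmissible and leaves the question open.

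For two treatments and equal sample sizes, I show that there is no need to choose. One explicit rule is at least as good as the coarsened rule in every state, cannot itself be improved upon, and is efficient up to a uniform error of order $1/n$. I also show that dominance and efficiency become incompatible once there is a third treatment, and I determine how much adaptation survives.

The difficulty is that a dominating rule must select each of two treatments with probability exactly $1/2$ whenever their means agree, however different the distributions are. It must therefore be an exactly similar test for a nonparametric Behrens–Fisher problem. Studentized permutation tests are exact when the two distributions coincide, but are only asymptotically valid under equal means (Chung and Romano 2013). Schlag (2008) obtains exact tests from the Fisher–Tocher test, again by coarsening.

For a single bounded mean, there are efficient procedures with guaranteed but generally conservative level (Romano and Wolf 2000; Gaffke 2005 together with Vlassis and Thomas 2026 and Ming et al. 2026; see also Martinez-Taboada and Ramdas 2026). Closest in technique are two one-sample papers. Zhu and Duchi (2026) certify tests by leave-one-out duality. The preprint *Leave-One-Out Testing by Betting* (arXiv:2612.40567) represents the randomized binomial test by leave-one-out stakes that equal the smaller of two ceilings. My rule shares this form, whose leave-one-out part goes back to Hoeffding (1977). What is new, to my knowledge, is its construction for two samples with an unknown common mean, the dominance and admissibility results there, and the analysis of many treatments.

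Section 2 describes the problem, section 3 covers two treatments, section 4 covers more than two, and section 5 concludes. Proofs are in the appendix.

## 2 The Setting

### 2.1 The Decision Problem

A state $s$ specifies the distributions on $[0,1]$ of potential outcomes $Y_0$ and $Y_1$. Their means are $\mu_t$, their variances are $\sigma_t^2$, and $\tau=\mu_1-\mu_0$. The decision maker observes independent random samples $x=(x_1,\dots,x_m)$ from $Y_1$ and $y=(y_1,\dots,y_n)$ from $Y_0$. Let $N=m+n$. The case $m=n$ is Stoye's matched pairs design.

A rule $\delta(x,y)\in[0,1]$ is a measurable probability of assigning treatment 1. Its regret is

$$R(\delta,s)=\tau^+\,(1-\mathbb E\delta)+(-\tau)^+\,\mathbb E\delta .$$

A rule *weakly dominates* another if its regret is no larger in any state. It is *admissible* if every rule that weakly dominates it has the same regret function. A rule is *symmetric* if it ignores the order of observations within each sample.

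For $\bar\sigma_0,\bar\sigma_1\in[0,1/2]$, let $\mathcal S(\bar\sigma)$ collect the states with $\sigma_t\le\bar\sigma_t$ for each $t$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and define

$$\ell_K=\max_{h\ge0}\;h\,\Phi\big(\Phi^{-1}(1-1/K)-h\big).$$

Thus $\ell_2\approx0.17$ and $\ell_3\approx0.29$.

### 2.2 Coarsening

For a vector $u$ with entries in $[0,1]$, let $p_u(j)$ be the probability of $j$ successes in independent trials with success probabilities $u_i$. The coarsened version of a function $G$ of two success counts is

$$\tilde G(x,y)=\sum_{k,k'}p_x(k)\,p_y(k')\,G(k,k').$$

It is affine in each observation, and its expectation depends on $s$ only through $(\mu_0,\mu_1)$.

Let $q_T(k)=\binom mk\binom n{T-k}/\binom NT$ and $Q_T(k)=\sum_{r>k}q_T(r)$. Tocher's (1950) randomized version of Fisher's exact test is

$$f_\alpha(k,k')=\frac{\min\{\alpha,Q_T(k-1)\}-\min\{\alpha,Q_T(k)\}}{q_T(k)},\qquad T=k+k'.$$

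If $m=n$, then $f_{1/2}$ picks the treatment with more successes and breaks ties evenly. Hence $\tilde\delta\equiv\tilde f_{1/2}$ is the coarsened rule. It minimizes $\sup_sR(\delta,s)$ over all rules (Stoye 2009, propositions 1(i) and 2).

## 3 Treatment Choice with Two Treatments

### 3.1 An Exact Test

For $0\le j<m$ and $0\le j'<n$, define

$$z(j,j')=\frac{\binom N{j+j'+1}}{mn\binom{m-1}j\binom{n-1}{j'}},\qquad \pi(j,j')=Q_{j+j'+1}(j)\in(0,1).$$

Delete $x_i$ and $y_l$ from the sample and compute

$$Z_{il}=\tilde z(x_{-i},y_{-l}),\qquad \Pi_{il}=\widetilde{z\pi}(x_{-i},y_{-l})/Z_{il}.$$

Thus $\Pi_{il}$ is a weighted average of Fisher $p$-values. With $g_\alpha(r)=\min\{\alpha,r\}-\alpha r$, set

$$\psi_\alpha(x,y)=\alpha+\sum_{i=1}^m\sum_{l=1}^n(x_i-y_l)\,Z_{il}\,g_\alpha(\Pi_{il}).\tag{1}$$

There are no tuning parameters, and evaluation takes $O(N^3)$ arithmetic operations.

Say that a test has the *switching property* if, whenever it is positive at a sample with $(x_i,y_l)=(0,1)$, it equals one after this pair is changed to $(1,0)$. Such a test completes its transition from acceptance to rejection within one pair of observations.

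**Proposition 1** *Let $m,n\ge1$ and $\alpha\in(0,1)$.*

*(i) For every sample, $\psi_\alpha$ lies in $[0,1]$ and is nondecreasing in $\alpha$. On binary samples it equals $f_\alpha$.*

*(ii) If $\tau=0$, then $\mathbb E\psi_\alpha=\alpha$. If $\tau>0$, then $\mathbb E\psi_\alpha\ge\mathbb E\tilde f_\alpha>\alpha$. If $\tau<0$, both inequalities are reversed.*

*(iii) Suppose a test $\psi$ has $\mathbb E\psi\le\alpha$ whenever $\tau=0$ and $\mathbb E\psi\ge\mathbb E\psi_\alpha$ whenever $\tau>0$. Then $\mathbb E\psi=\mathbb E\psi_\alpha$ in every state. Furthermore, $\psi_\alpha$ is the only symmetric test that has the switching property and rejects with probability $\alpha$ whenever $\tau=0$.*

*(iv) Let $N\to\infty$ with $m/N\to\lambda\in(0,1)$. Consider states along which $\mu_0$ and $\mu_1$ have a common limit, $(\sigma_0,\sigma_1)$ has a nonzero limit, and $\tau/\sqrt{\sigma_1^2/m+\sigma_0^2/n}\to\theta>0$. Then*

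$$\liminf\mathbb E\psi_\alpha\ge\Phi\big(\theta+\Phi^{-1}(\alpha)\big),$$

*which is the limiting power of Welch's test.*

The intuition for (ii) is short. The coarsened test has the form (1), except that it applies the concave function $g_\alpha$ before averaging. Averaging first raises every weight, and each weight multiplies an independent difference with mean $\tau$. The substance of (i) is that the larger weights never push (1) out of the unit interval. Part (iii) says that no slack remains.

Inversion yields confidence sets for the average treatment effect. For a candidate value $\tau_0$, add $(-\tau_0)^+$ to every $x_i$, add $\tau_0^+$ to every $y_l$, and divide all observations by $1+|\tau_0|$. Retain $\tau_0$ if $\psi_{\alpha/2}<U\le\psi_{1-\alpha/2}$, where $U$ is an independent uniform variable. Coverage is exactly $1-\alpha$ in every state. I do not claim that this set is always an interval.

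### 3.2 The Treatment Rule

Now let $m=n$ and define $\delta^\circ\equiv\psi_{1/2}$.

**Proposition 2** *For every $n\ge1$:*

*(i) $\delta^\circ$ weakly dominates $\tilde\delta$ and therefore achieves minimax regret. Its regret is strictly smaller if $n\ge2$, $\tau\ne0$, and both outcomes fall in $(0,1)$ with positive probability.*

*(ii) $\delta^\circ$ is admissible.*

*(iii) If $\tau>0$, then*

$$1-\mathbb E\delta^\circ\le\Pr\Big(\sum_ix_i-\sum_ly_l<2\Big)+\tfrac12(1-\tau)^n,\tag{2}$$

*and symmetrically if $\tau<0$. There is an absolute constant $C$ such that in every state,*

$$R(\delta^\circ,s)\le\ell_2\sqrt{\frac{\sigma_0^2+\sigma_1^2}{n}}+\frac Cn.\tag{3}$$

Thus the coarsened rule is inadmissible as soon as each treatment has two subjects. By (2), the error probability of $\delta^\circ$ is, up to an exponentially small term, at most that of an empirical success rule handicapped by two outcome units.

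For $n=2$, the rule reads

$$\delta^\circ=\tfrac12+\sum_{i,l}(x_i-y_l)\,h(x_{3-i},y_{3-l}),\qquad h(a,b)=\frac14+\frac{a+b-2ab}8-\frac{|a-b|}4.$$

If both treated subjects experience $0.7$ and both controls experience $0.3$, then $\tilde\delta=0.784$ and $\delta^\circ=0.856$. If $x=(1,1/2)$ and $y=(0,1/2)$, then $\tilde\delta=0.875$ and $\delta^\circ=1$.

### 3.3 The Value of Knowing the Variances

To first order, a decision maker who uses $\delta^\circ$ would gain nothing from being told bounds on the variances.

**Corollary 1** *Let $m=n\to\infty$. For every $\bar\sigma\in[0,1/2]^2$,*

$$\lim\sqrt n\sup_{\mathcal S(\bar\sigma)}R(\delta^\circ,s)=\lim\sqrt n\,\inf_\delta\sup_{\mathcal S(\bar\sigma)}R(\delta,s)=\ell_2\sqrt{\bar\sigma_0^2+\bar\sigma_1^2}.$$

*The corresponding limit for $\tilde\delta$ is $\ell_2/\sqrt2$, regardless of $\bar\sigma$.*

Dominance also carries over to a finite covariate when each stratum contains a matched pairs design. Applying $\delta^\circ$ stratum by stratum weakly dominates the rule in Stoye's (2009) proposition 3 and example 1, so it achieves minimax regret there too.

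## 4 Treatment Choice with Many Treatments

Suppose there are $K\ge3$ treatments with $n$ independent observations each. A rule now takes values in the simplex, and its regret is $\max_t\mu_t-\sum_t\mu_t\mathbb E\delta_t$. Define $\mathcal S(\bar\sigma)$ as before, for $\bar\sigma\in[0,1/2]^K$.

Let $\tilde\delta$ coarsen the data and choose evenly among the treatments with the most successes. It achieves minimax regret by a classical symmetry argument (Bahadur and Goodman 1952), which is recalled in the appendix. Let $c_K$ be the maximal regret, over all mean vectors, from picking the largest of $K$ independent normal observations with unit variance.

**Proposition 3** *Fix $K\ge3$.*

*(i) There are rules $\delta_n$ that weakly dominate $\tilde\delta$, and hence achieve minimax regret, for every $n$, and that satisfy*

$$\limsup_n\,\sup_s\big\{\sqrt n\,R(\delta_n,s)-c_K\max_t\sigma_t\big\}\le0.$$

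*The constant is sharp: every sequence of rules has $\liminf\sqrt n\sup R\ge c_K\sigma$ on $\mathcal S(\sigma,\dots,\sigma)$.*

*(ii) Every sequence of rules $\delta_n$ that weakly dominate $\tilde\delta$ satisfies, for every $\bar\sigma$,*

$$\liminf_n\sqrt n\sup_{\mathcal S(\bar\sigma)}R(\delta_n,s)\ge\ell_K\max_t\bar\sigma_t .$$

*In contrast, the empirical success rule has limit $\ell_2\sigma<\ell_K\sigma$ on $\mathcal S(\sigma,0,\dots,0)$ for $\sigma>0$.*

*(iii) $c_K/\ell_K\to1$ as $K\to\infty$.*

Thus the best limiting regret available to a dominating rule lies between $\ell_K$ and $c_K$ times the largest standard deviation. When treatments are numerous, the other variances hardly matter.

The reason for (ii) is that dominance forces each treatment to be chosen with probability $1/K$ when all means agree. If only one treatment is noisy, efficiency requires choosing it with probability $1/2$. These requirements coincide only for $K=2$.

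## 5 Concluding Remarks

With two treatments and a balanced design, the wastefulness of the known minimax regret rule is not a feature of the criterion. Exact minimax regret, admissibility and efficiency are delivered by one formula, at no cost in any state.

Several limitations deserve mention. The rule $\delta^\circ$ is randomized, as any dominating rule must be, and I do not claim that it is monotone in each observation. Proposition 1 allows unequal sample sizes, but the minimax statements do not. The rules in proposition 3(i) are less explicit than $\delta^\circ$, may coincide with $\tilde\delta$ for small $n$, and are not claimed to be admissible. Finally, proposition 3(ii) concerns dominance. It does not exclude efficient rules that are merely minimax.

## A Proofs

### Proposition 1

**Preliminaries.** Write $d_{il}=x_i-y_l$. Let $G$ be a function on $\{0,\dots,m-1\}\times\{0,\dots,n-1\}$, extended by zero. At a binary sample with counts $(k,k')$ and $T=k+k'$,

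$$\sum_{i,l}d_{il}\,\widetilde{zG}(x_{-i},y_{-l})=\frac{G(k-1,k')-G(k,k'-1)}{q_T(k)}.\tag{4}$$

To see this, note that there are $k(n-k')$ pairs with $d_{il}=1$, and $k(n-k')z(k-1,k')=1/q_T(k)$ if there are any. Likewise, there are $(m-k)k'$ pairs with $d_{il}=-1$, and $(m-k)k'z(k,k'-1)=1/q_T(k)$ if there are any.

Take $G=g_\alpha(\pi)$. If there is no pair of the first kind, then $Q_T(k-1)=1$. If there is none of the second kind, then $Q_T(k)=0$. Since $g_\alpha(0)=g_\alpha(1)=0$, the right side of (4) always equals $f_\alpha-\alpha$. Functions that are affine in each observation are determined by their values on binary samples, so for all samples,

$$\tilde f_\alpha=\alpha+\sum_{i,l}d_{il}\,\widetilde{zg_\alpha(\pi)}(x_{-i},y_{-l}).\tag{5}$$

In particular, $\psi_\alpha=f_\alpha$ on binary samples.

The one-sided derivatives of (5) at $\alpha=0$ and $\alpha=1$ are

$$a=1+\sum d_{il}Z_{il}(1-\Pi_{il}),\qquad b=1-\sum d_{il}Z_{il}\Pi_{il}.$$

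By the definition of $f_\alpha$, these are the coarsened versions of $\mathbb I\{k=m\text{ or }k'=0\}/q_T(k)$ and $\mathbb I\{k=0\text{ or }k'=n\}/q_T(k)$. Hence $a,b\ge0$. Also, $a=0$ if some $(x_i,y_l)=(0,1)$, and $b=0$ if some $(x_i,y_l)=(1,0)$. Rearranging (1) gives

$$\psi_\alpha=\alpha a-\sum d_{il}Z_{il}(\alpha-\Pi_{il})^+,\qquad 1-\psi_\alpha=(1-\alpha)b+\sum d_{il}Z_{il}(\Pi_{il}-\alpha)^+.\tag{6}$$

Call a nonnegative matrix TP2 if all its $2\times2$ minors are nonnegative. Products of TP2 matrices are TP2, and the normalized rows of a TP2 matrix are stochastically increasing (Karlin 1968).

**Lemma 1** *Order the data so that $x_1\le\dots\le x_m$ and $y_1\ge\dots\ge y_n$. Then $(Z_{il})$ is TP2, and $\Pi_{il}$ is nondecreasing in $i$ and in $l$.*

*Proof.* For $i<i'$, let $r$ be the success count distribution after deleting both $x_i$ and $x_{i'}$. It is log-concave without internal zeros. Hence for $j<k$,

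$$p_{x_{-i}}(k)p_{x_{-i'}}(j)-p_{x_{-i}}(j)p_{x_{-i'}}(k)=(x_{i'}-x_i)\big[r(k-1)r(j)-r(k)r(j-1)\big]\ge0.$$

So $p_{x_{-i}}(j)$ is TP2 in $(i,-j)$. Similarly, $p_{y_{-l}}(j')$ is TP2 in $(j',l)$. Log-concavity of $\binom N\cdot$ makes $z$ TP2 in $(-j,j')$. The product of these three matrices is $(Z_{il})$, which proves the first claim.

Next, $\pi(j,j')$ is the probability that the $(j+1)$th treated subject precedes the $(j'+1)$th control in a random ordering of all $N$ subjects. It is therefore nonincreasing in $j$ and nondecreasing in $j'$.

Now $\Pi_{il}$ is the mean of $\pi$ under weights proportional to $p_{x_{-i}}(j)z(j,j')p_{y_{-l}}(j')$. Fix $l$. The conditional law of $j'$ given $j$ does not depend on $i$ and decreases stochastically in $j$. So the conditional mean of $\pi$ is nonincreasing in $j$. The marginal law of $j$ is proportional to $p_{x_{-i}}(j)$ times a positive factor free of $i$, so it decreases stochastically in $i$. Hence $\Pi_{il}$ is nondecreasing in $i$. Conditioning on $j'$ instead gives monotonicity in $l$. ∎

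**(i)** Use the ordering of lemma 1 and the probability distribution proportional to $Z_{il}$. Under a TP2 distribution, two coordinatewise nondecreasing functions have nonnegative covariance (Fortuin, Kasteleyn, and Ginibre 1971). Here $d_{il}$ is nondecreasing and $\mathbb I\{\Pi_{il}<\alpha\}$ is nonincreasing. If $w\in[0,1]$ is the probability of $\{\Pi_{il}<\alpha\}$, it follows that

$$\sum d_{il}Z_{il}\,\mathbb I\{\Pi_{il}<\alpha\}\le w\sum d_{il}Z_{il}=w(a-b).$$

By (6), the continuous, piecewise linear function $\alpha\mapsto\psi_\alpha$ has slope at least $(1-w)a+wb\ge0$. Also $\psi_0=0$ and $\psi_1=1$.

**(ii)** Since $d_{il}$ is independent of $(x_{-i},y_{-l})$, equations (1) and (5) give

$$\mathbb E\psi_\alpha=\alpha+mn\tau\,\mathbb E\big[Z_{11}g_\alpha(\Pi_{11})\big],\qquad \mathbb E\tilde f_\alpha=\alpha+mn\tau\,\mathbb E\,\widetilde{zg_\alpha(\pi)}(x_{-1},y_{-1}).\tag{7}$$

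By Jensen's inequality, $Z_{11}g_\alpha(\Pi_{11})\ge\widetilde{zg_\alpha(\pi)}(x_{-1},y_{-1})>0$.

**(iii)** I first verify the switching property. If $(x_i,y_l)=(0,1)$, then $a=0$, and $\Pi_{il}$ is the smallest of the $\Pi$'s by lemma 1. So by (6), $\psi_\alpha>0$ implies $\Pi_{il}<\alpha$. Changing the pair to $(1,0)$ leaves $\Pi_{il}$ unchanged, makes it the largest of the $\Pi$'s, and makes $b=0$. Then (6) gives $\psi_\alpha=1$.

Let $\psi$ be as in the first claim. Averaging over permutations within samples preserves its power, so assume it is symmetric. Suppose $e=\psi-\psi_\alpha$ is not identically zero. Call an observation interior if it lies in $(0,1)$. Among the samples with $e\neq0$, pick one with the fewest interior observations, say $d$. Let $\mathcal U$ be the finite set of its interior values.

Fix $p,p'\in(0,1)$ and positive numbers $c_u,c'_u$ for $u\in\mathcal U$. Let $Y_1$ equal $u$ with probability $\varepsilon c_u$, and otherwise be Bernoulli$(p)$. Define $Y_0$ likewise from $c'_u$ and $p'$. By minimality of $d$, uniformly in $(p,p')$,

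$$\mathbb Ee=\varepsilon^d\,\Gamma(p,p')+O(\varepsilon^{d+1}),\qquad \Gamma(p,p')=\sum_\xi M_\xi(c,c')\,\mathbb E_{p,p'}e_\xi .$$

Here $\xi$ ranges over pairs of multisets from $\mathcal U$, one for each sample, of total size $d$. The $M_\xi$ are distinct monomials with positive coefficients. The function $e_\xi(k,k')$ is $e$ evaluated at interior values $\xi$ and success counts $(k,k')$ among the remaining, binary observations. These counts are binomial under $\mathbb E_{p,p'}$.

If $p>p'$, then $\tau>0$ for small $\varepsilon$, so $\Gamma(p,p')\ge0$. Choosing $p'=p+O(\varepsilon)$ to make $\tau=0$ shows that $\Gamma(p,p)\le0$. By continuity, $\Gamma(p,p)=0$. This holds for all $c,c',p$. Consequently, for every $\xi$ and $T$,

$$\sum_kq(k)\,e_\xi(k,T-k)=0,\tag{8}$$

where $q$ is the hypergeometric law of $k$ given $k+k'=T$ among the binary observations.

By the switching property, there is a feasible $k^*$, depending on $(\xi,T)$, such that $\psi_\alpha=0$ for $k<k^*$ and $\psi_\alpha=1$ for $k>k^*$. So $e_\xi\ge0$ below $k^*$ and $e_\xi\le0$ above it. When $p>p'$, the conditional law of $k$ is proportional to $q(k)\rho^k$ for some $\rho>1$. By (8),

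$$\sum_kq(k)\rho^ke_\xi(k,T-k)=\sum_kq(k)(\rho^k-\rho^{k^*})\,e_\xi(k,T-k)\le0.$$

Equality requires $e_\xi=0$ off $k^*$, and then also at $k^*$ by (8). Since some $e_\xi$ is nonzero, $\Gamma(p,p')<0$, a contradiction.

For uniqueness, let $\psi$ be symmetric and exactly similar with the switching property, and define $e$ and $d$ as above. Similarity gives $\Gamma(p,p)=0$, hence (8). Given $(\xi,T)$, both tests are sequences of the form $(0,\dots,0,\gamma,1,\dots,1)$. Any two such sequences are pointwise ordered, so (8) makes them equal. This contradicts the choice of $d$.

**(iv)** The common limit $p$ of the means lies in $(0,1)$. Let $\kappa^2=p(1-p)(1/m+1/n)$, and let $\varsigma^2\in(0,1]$ be the limit of $(\sigma_1^2/m+\sigma_0^2/n)/\kappa^2$. Then $\tau/\kappa\to\theta\varsigma$.

Suppose $j/m\to p$, $j'/n\to p$, and $(j/m-j'/n)/\kappa\to w$. Since $1/z(j,j')=(j+1)(n-j')\,q_{j+j'+1}(j+1)$, the central and local limit theorems for the hypergeometric law give

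$$\pi(j,j')\to\Phi(-w),\qquad mn\kappa\,z(j,j')\to1/\varphi(w).$$

The difference between the means of $x_{-1}$ and $y_{-1}$, divided by $\kappa$, converges in law to $X\sim\mathcal N(\theta\varsigma,\varsigma^2)$. Let $(J,J')$ be the coarsened counts of these data. Because $\mathbb EY_t(1-Y_t)=\mu_t(1-\mu_t)-\sigma_t^2$, the conditional variance of $W=(J/m-J'/n)/\kappa$ tends to $1-\varsigma^2$ in probability. Both sample means tend to $p$.

Realize the data on one probability space so that these convergences are almost sure. Given the data, $W$ then converges in law to $X+\sqrt{1-\varsigma^2}\,\zeta$, with $\zeta$ standard normal. Let

$$M(w)=\Phi(-w)/\varphi(w)=\int_0^\infty e^{-uw-u^2/2}du.$$

By Fatou's lemma,

$$\liminf mn\kappa\,Z_{11}\Pi_{11}\ge\mathbb E_\zeta M\big(X+\sqrt{1-\varsigma^2}\,\zeta\big)=M(X/\varsigma)/\varsigma .$$

The same holds with $1-\Pi_{11}$ and $-X$ in place of $\Pi_{11}$ and $X$. Now use $g_\alpha(r)=\min\{(1-\alpha)r,\alpha(1-r)\}$, equation (7), and Fatou's lemma once more:

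$$\liminf\mathbb E\psi_\alpha-\alpha\ge\int\theta e^{\theta u-\theta^2/2}g_\alpha(\Phi(-u))\,du=\int\varphi(u-\theta)\big[\mathbb I\{\Phi(-u)<\alpha\}-\alpha\big]du .$$

The equality is integration by parts. The last integral is $\Phi(\theta+\Phi^{-1}(\alpha))-\alpha$. ∎

### Proposition 2

**(i)** Weak dominance is proposition 1(ii). Under the additional conditions, all observations are interior with positive probability. In that event every $(j,j')$ has positive weight. Since $\pi(1,0)<1/2<\pi(0,1)$, the Jensen inequality following (7) is strict.

**(ii)** Let $\delta$ weakly dominate $\delta^\circ$. Then $\mathbb E\delta\ge\mathbb E\delta^\circ$ when $\tau>0$, and $\mathbb E\delta\le1/2$ when $\tau<0$. Any state with $\tau=0$ is a total variation limit of states with $\tau<0$: mix $Y_1$ with a point mass at 0 and $Y_0$ with a point mass at 1. So $\mathbb E\delta\le1/2$ when $\tau=0$, and proposition 1(iii) applies.

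**(iii)** Exchanging the samples turns $\delta^\circ$ into $1-\delta^\circ$, so assume $\tau>0$. I compare $\delta^\circ$ with a one-sample construction on paired differences, of the kind used in the leave-one-out papers cited in section 1. Let $D_i=x_i-y_i$ and

$$A_i=\int_0^1\prod_{r\ne i}(1+uD_r)\,du,\qquad B_i=\int_0^1\prod_{r\ne i}(1-uD_r)\,du .$$

Integrating the derivatives of the full products gives

$$\sum_iD_iA_i=\prod_i(1+D_i)-1\ge-1,\qquad\sum_iD_iB_i=1-\prod_i(1-D_i)\le1.\tag{9}$$

*Step 1: comparison.* Average $B_1/n$ over all pairings of $x_{-1}$ with $y_{-1}$. The result is symmetric and affine in each observation, so it equals $\widetilde{zG}(x_{-1},y_{-1})$ for some $G$. Averaging (9) over all pairings of $x$ with $y$ shows that the left side of (4) is at most one. Hence

$$G(k-1,T-k)\le G(k,T-k-1)+q_T(k).$$

At the largest feasible $k$, the first term on the right is zero. Summing downward gives $G\le\pi$.

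Thus $nZ_{11}\Pi_{11}$ is at least the pairing average of $B_1$. By symmetry, $nZ_{11}(1-\Pi_{11})$ is at least the pairing average of $A_1$. A minimum of averages is at least the average of the minima, so (7) yields $\mathbb E\delta^\circ\ge\frac12+\frac{n\tau}2\mathbb E\min\{A_1,B_1\}$. By (9), $n\tau\,\mathbb EB_1=1-(1-\tau)^n$. Therefore

$$1-\mathbb E\delta^\circ\le\tfrac12(1-\tau)^n+\tfrac12\mathbb EF,\qquad F=\sum_iD_i(B_i-A_i)^+.$$

*Step 2: $F\le2$.* Let $c=\int_0^1\prod_r(1-uD_r)du\big/\int_0^1\prod_r(1+uD_r)du$. Comparing integrands shows that $D_i(B_i-cA_i)\ge0$ for every $i$.

If $c\le1$, then $D_i(B_i-A_i)^+\le D_i(B_i-cA_i)$ for each $i$, and (9) gives $F\le1+c\le2$. If $c>1$, then $B_i<A_i$ requires $D_i\le0$. So $D_i(B_i-A_i)^+\le D_i(B_i-A_i)$ for each $i$, and (9) again gives $F\le2$.

*Step 3: $F=0$ if $\sum_rD_r\ge2$.* For $u\in(0,1/2)$, put $v=u/(1-u)$. On $[-1,1]$, the function $t\mapsto\log(1+ut)-\log(1-vt)-(u+v)t$ has derivative

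$$\frac{uv(u+v)\,t(1+t)}{(1+ut)(1-vt)},$$

so it attains its minimum, zero, at $t=0$. Since $\sum_{r\ne i}D_r\ge1$ and $u+v\ge-2\log(1-u)$,

$$\prod_{r\ne i}(1-vD_r)\le(1-u)^2\prod_{r\ne i}(1+uD_r).$$

Integrating with $dv=du/(1-u)^2$ gives $B_i\le A_i$ for every $i$. Steps 1–3 prove (2).

*Step 4: the regret bound.* Let $\sigma^2=\sigma_0^2+\sigma_1^2$, and note that $\tau(1-\tau)^n\le1/n$. If $\tau\le2/n$ or $\sigma=0$, then (3) is immediate. Otherwise write $\tau=2/n+h\sigma/\sqrt n$ with $h>0$.

Nagaev's (1965) inequality bounds the error of the normal approximation to the standardized sum, at the point $-h$, by $C_0\mathbb E|D_1-\tau|^3/(\sigma^3\sqrt n(1+h^3))$, with $C_0$ absolute. As $\mathbb E|D_1-\tau|^3\le2\sigma^2$,

$$\tau\Pr\Big(\sum_iD_i<2\Big)\le\frac2n+\frac{\sigma}{\sqrt n}\,h\Phi(-h)+\frac{2C_0}{n}\cdot\frac h{1+h^3}.$$

This proves (3). ∎

### Corollary 1

The upper bound is (3). For the lower bound, assume $\sigma^2=\bar\sigma_0^2+\bar\sigma_1^2>0$ and let $Y_t\in\{1/2\pm\bar\sigma_t\}$. Consider the two states with

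$$\mu_1=\tfrac12\pm\frac{h\bar\sigma_1^2}{\sigma\sqrt n},\qquad \mu_0=\tfrac12\mp\frac{h\bar\sigma_0^2}{\sigma\sqrt n}.$$

They have $\tau=\pm h\sigma/\sqrt n$. Their log likelihood ratio is asymptotically $\mathcal N(\pm2h^2,4h^2)$. By the Neyman–Pearson lemma, the smallest average error probability tends to $\Phi(-h)$. Now maximize over $h$.

The regret of $\tilde\delta$ depends only on the means, and every $\mathcal S(\bar\sigma)$ contains all pairs of means. So its maximal regret there is the minimax value on $\mathcal S(1/2,1/2)$. ∎

### Proposition 3

**Preliminaries.** Suppose all outcomes take the same two values. Put a uniform prior on the permutations of a given mean vector. Pairing permutations that differ by a transposition, and using the binomial's monotone likelihood ratio, shows that posterior means are ordered like the success counts. So the empirical success rule with even tie-breaking is Bayes. Its regret is the same at all the permutations, so no rule has smaller maximal regret over them.

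For outcomes in $\{0,1\}$, this shows that $\tilde\delta$ is minimax. For outcomes in $\{1/2\pm\sigma\}$ with means $1/2+\sigma\theta_t/\sqrt n$, the central limit theorem and maximization over $\theta$ give the sharpness claim in (i).

**(i)** The rule moves probability from worse to better treatments along a flow computed in the Gaussian limit.

*Step 1: a Gaussian identity.* For a nonempty set $S$ of treatments, let $P^S_t(X;v)$ be the probability that $t$ maximizes $X_u+\sqrt{v_u}\,\zeta_u$ over $u\in S$. The $\zeta_u$ are independent standard normal. For $t\ne u$, let $b^S_{tu}=-\partial_uP^S_t$, where $\partial_u=\partial/\partial X_u$. This is the density of a tie for first place between $t$ and $u$, so it is nonnegative and symmetric. Translation invariance gives $\partial_tP_t^S=\sum_{u\ne t}b^S_{tu}$.

For $V\in[0,1/4]^K$, define the Stein-type operator

$$(\mathcal AH)_t=\sum_{u\ne t}\big[(X_t-X_u)H_{tu}-V_t\,\partial_tH_{tu}+V_u\,\partial_uH_{tu}\big].$$

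Scale invariance and the heat equation give $\sum_uX_u\partial_uP_t^S=-\sum_uv_u\partial_u^2P^S_t$. Take $v_u=\rho-V_u$ with $\rho>\max_uV_u$. Then

$$(\mathcal Ab^S)_t=-\sum_u(v_u+V_u)\,\partial^2_uP^S_t=-2\rho\,\frac d{d\rho}P^S_t(X;\rho-V).\tag{10}$$

*Step 2: a flow with bounded support.* Fix $\varepsilon\in(0,1)$ and $M\ge1$. Let $\eta$ be smooth and nondecreasing, with $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$. For $\bar\rho\in[0,1/4]$, set

$$\gamma(\rho)=(1-\varepsilon)\prod_{u=1}^K\eta\Big(\frac{\rho-V_u}\varepsilon\Big),\qquad H^S=\int_0^{\bar\rho}\gamma(\rho)\,b^S(X;\rho-V)\,\frac{d\rho}{2\rho}.$$

The array $H^S$ is nonnegative, symmetric, and smooth in $(X,V,\bar\rho)$. It vanishes unless $\bar\rho>\max V+\varepsilon$. When $\bar\rho>\max V$, write $\bar P^S=P^S(X;\bar\rho-V)$. By (10) and integration by parts,

$$\bar P^S+\mathcal AH^S=(1-\gamma(\bar\rho))\bar P^S+\int_0^{\bar\rho}P^S(X;\rho-V)\,d\gamma(\rho)\ \ge\ \varepsilon\bar P^S.\tag{11}$$

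Let $w$ be the range of $(X_u)_{u\in S}$, and let $C_\varepsilon$ denote constants depending only on $(\varepsilon,K)$. For $t\in S$ and $\varepsilon\le v_u\le\bar\rho-V_u$,

$$P^S_t\ge e^{-C_\varepsilon(1+w^2)},\qquad \partial_tP_t^S\le P_t^S\sqrt{2\log(1/P^S_t)/\varepsilon},\qquad P_t^S\le C_\varepsilon\bar P_t^S.$$

The first bound uses the event that $\zeta_t>w/\sqrt\varepsilon$ and all other $\zeta_u<0$. The second uses $\mathbb E(\zeta_t\mid E)\le\sqrt{2\log(1/\Pr E)}$ for any event $E$. The third compares normal densities. Together they give $\sum_uH^S_{tu}\le C_\varepsilon(1+w)\bar P_t^S$.

Choose a smooth, translation invariant function $\chi^S\in[0,1]$ of $(X_u)_{u\in S}$ that equals one for $w\le M$ and zero for $w\ge M'$. Since $\int^\infty dw/(1+w)=\infty$, taking $M'$ large allows $(1+w)|\nabla\chi^S|$ to be uniformly as small as desired. By (11) and the last bound, $M'$ and $\chi^S$ can be fixed so that

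$$\bar P^S+\mathcal A(\chi^SH^S)\ge\tfrac\varepsilon2\bar P^S\quad\text{for all }S.\tag{12}$$

Finally, let $\bar X_S$ be the average of $X_u$ over $S$. For a constant $D>M'+2$, put

$$G=\sum_S\Lambda^S\chi^SH^S,\qquad\Lambda^S=\prod_{r\notin S}\eta\big((\bar X_S-X_r)/D\big).$$

*Step 3: the finite sample rule.* Let $y_{ti}$ denote the data. Let $X$ be $\sqrt n$ times the vector of sample means, and let $V$ be the vector of empirical variances. In the term for $S$, take $\bar\rho=\hat p_S(1-\hat p_S)$, where $\hat p_S$ averages the sample means over $S$. Let $G_{tu}^{il}$ be $G_{tu}$ with all sample moments recomputed without $y_{ti}$ and $y_{ul}$. Define

$$\delta_t=\tilde\delta_t+n^{-3/2}\sum_{u\ne t}\sum_{i,l}(y_{ti}-y_{ul})\,G^{il}_{tu}.\tag{13}$$

These numbers sum to one. By independence, for every nondecreasing function $f$,

$$\sum_tf(\mu_t)(\mathbb E\delta_t-\mathbb E\tilde\delta_t)=\sqrt n\sum_{t<u}(f(\mu_t)-f(\mu_u))(\mu_t-\mu_u)\,\mathbb EG^{11}_{tu}\ge0.\tag{14}$$

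So $\delta$ weakly dominates $\tilde\delta$, provided that it is nonnegative.

Deleting $y_{ti}$ changes $X_t$ by $-\sqrt n(y_{ti}-\bar y_t)/(n-1)$, and it changes $V$ and $\bar\rho$ by $O(1/n)$. The function $G$ has bounded first and second derivatives. Taylor expansion of (13) therefore gives, uniformly over samples,

$$\delta=\tilde\delta+\mathcal AG+O(n^{-1/2}).\tag{15}$$

Call $\max_uX_u-X_t$ the lag of $t$. Let $n$ be large, and suppose that the term for $S$ contributes to (13). Then members of $S$ have lag at most $M'+1$, the other treatments have lag at least $D-1$, and $\bar\rho\ge\max V+\varepsilon/2$. In particular, $S$ is unique, and $\delta_t=\tilde\delta_t\ge0$ for $t\notin S$.

For $t\in S$, $\bar P_t^S$ is at least some $c>0$ that does not depend on $D$ or $n$. By Chebyshev's inequality, $\tilde\delta$ leaves $S$ with probability $O(D^{-2})$. For $u\in S$, coarsening adds to $X_u$ independent noise with variance $\bar y_u(1-\bar y_u)-V_u=\bar\rho-V_u+O(n^{-1/2})$. Applying the Berry–Esseen theorem to one treatment at a time gives

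$$\tilde\delta=\bar P^S+O(D^{-2})+O(n^{-1/2}).$$

Also $\Lambda^S\in[0,1]$ and $|\nabla\Lambda^S|=O(1/D)$. So (12) and (15) imply

$$\delta_t\ge\varepsilon c/2-O(1/D)-O(n^{-1/2}).$$

Fix $D$ large. Then (13) is a valid rule for all large $n$.

*Step 4: averaging over scales.* Let $\hat p$ be the largest sample mean, and suppose that

$$\hat p(1-\hat p)\ge\max V+3\varepsilon.\tag{16}$$

Suppose also that no lag lies in $(M,M+2D)$, and let $S$ collect the treatments with lag at most $M$. Then $\chi^S=\Lambda^S=1$ with vanishing gradients, and $\gamma(\bar\rho)=1-\varepsilon$ for large $n$. By (11) and (15), if $D$ and then $n$ are large enough, $\delta$ lies within $C\varepsilon$ of

$$\delta^\dagger=\frac1{1-\varepsilon}\int P^{\{1,\dots,K\}}(X;\rho-V)\,d\gamma(\rho).$$

Here and below, $C$ depends only on $K$.

Repeat the construction for $M_1=1$ and $M_{j+1}=M_j+2D_j$, for $j\le\lceil1/\varepsilon\rceil$. Let $\delta^\varepsilon$ be the average of the resulting rules. It satisfies the inequality in (14). At most $K$ of the intervals $(M_j,M_{j+1})$ contain a lag. So for large $n$, $\delta^\varepsilon$ is within $C\varepsilon$ of $\delta^\dagger$ whenever (16) holds.

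*Step 5: limiting regret.* Take any sequence of states, and let $\Delta_t=\sqrt n(\max_u\mu_u-\mu_t)$. Pass to a subsequence along which $\max_t\mu_t\to p$, all variances converge, $\max_t\sigma_t\to\sigma$, and every $\Delta_t$ converges in $[0,\infty]$.

Chebyshev's inequality gives $\mathbb E\tilde\delta_t\le1/(2\Delta_t^2)$. So with $L=\varepsilon^{-1/2}$, inequality (14) implies

$$\sum_t(\Delta_t-L)^+\,\mathbb E\delta^\varepsilon_t\le\sum_t(\Delta_t-L)^+\,\mathbb E\tilde\delta_t\le K/(2L).$$

It remains to bound $\sum_t\min\{\Delta_t,L\}\,\mathbb E\delta_t^\varepsilon$.

First let $p(1-p)\le\sigma^2+3\varepsilon$. By (14), the sum is at most its value under $\tilde\delta$. By the central limit theorem, the limit superior of that value is at most $c_K\sqrt{p(1-p)}\le c_K\sqrt{\sigma^2+3\varepsilon}$.

Otherwise, (16) holds with probability tending to one. In the limit, $\delta^\dagger$ picks the largest of independent normal variables with means $-\Delta_t$ and a common variance $\rho\le\sigma^2+2\varepsilon$, where $\rho$ is drawn from $d\gamma/(1-\varepsilon)$. So the limit superior of the sum is at most $c_K\sqrt{\sigma^2+2\varepsilon}+C\varepsilon L$.

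Combining the two cases,

$$\limsup_n\sup_s\big\{\sqrt nR(\delta^\varepsilon,s)-c_K\max_t\sigma_t\big\}\le C\sqrt\varepsilon .$$

Let $\delta_n=\delta^{\varepsilon_n}$ with $\varepsilon_n\to0$ sufficiently slowly. Use $\tilde\delta$ for the finitely many initial $n$ at which no such rule is yet valid.

**(ii)** Suppose $\bar\sigma_1>0$ is the largest bound. Let $Y_1$ equal $1/2+\bar\sigma_1$ with probability $p$ and $1/2-\bar\sigma_1$ otherwise. Let all other outcomes equal $1/2$.

Dominance implies $(p-1/2)(\mathbb E\delta_{n,1}-\mathbb E\tilde\delta_1)\ge0$ for all $p$. By continuity, $\mathbb E\delta_{n,1}=\mathbb E\tilde\delta_1=1/K$ at $p=1/2$. At $p=1/2+h/(2\sqrt n)$, the Neyman–Pearson lemma and the central limit theorem then give

$$\liminf(1-\mathbb E\delta_{n,1})\ge\Phi\big(\Phi^{-1}(1-1/K)-h\big).$$

In this state, treatment 1 is better by $h\bar\sigma_1/\sqrt n$. Maximizing over $h$ proves the bound.

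On $\mathcal S(\sigma,0,\dots,0)$, the empirical success rule compares one sample mean with the best of the constants. Its limit $\ell_2\sigma$ follows along subsequences, from the central limit theorem if the scaled gap is bounded and from Chebyshev's inequality otherwise. Finally, $\ell_K$ is strictly increasing in $K$.

**(iii)** In the Gaussian problem, regret is at most the expected noise of the chosen treatment minus that of the best one. Hence $c_K\le\mathbb E\max_t\zeta_t\le\sqrt{2\log K}$. Parts (i) and (ii) give $\ell_K\le c_K$. With $z_K=\Phi^{-1}(1-1/K)$,

$$\ell_K\ge(z_K-\sqrt{z_K})\,\Phi(\sqrt{z_K})\sim\sqrt{2\log K}.\qquad∎$$
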